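\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs,framed,enumitem,tabularx}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\RF}{\texttt{RF-Express}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\bf Fast reward-free exploration \\ without variance calculations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
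\maketitle

\begin{abstract}\noindent
An agent that explores without rewards must learn a model that is accurate for every task it may be given later. M\'enard et al.\ showed that their algorithm \RF{}, whose bonuses decay as $1/n$, does so in $\widetilde{\mathcal O}\big(H^3SA(\log(1/\delta)+S)/\varepsilon^2\big)$ episodes. We give a short, self-contained proof of this theorem, for the same algorithm and with the same constants. The idea is to compare the empirical value of a policy with the \emph{log-moment generating function} of its true return. Their difference obeys the clipped recursion that the algorithm already computes, so correctness follows from a single induction. One application of Markov's inequality then bounds the stopping time. The proof uses no empirical Bernstein inequality, no law of total variance and no pseudo-counts.
\end{abstract}

\section{Introduction}
\label{sec:intro}

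In reinforcement learning, data are sometimes collected before the task is known. \emph{Reward-free exploration} (RFE, \citealp{jin2020}) models this situation in an episodic Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. The agent explores for as few episodes as it can. With probability $1-\delta$, it must then be able to plan $\varepsilon$-optimally for all reward functions at once.

\paragraph{Reward-free exploration} The leading term of the sample complexity grows as $H^5$ for \citet{jin2020}, and as $H^4$ for \citet{kaufmann2021}, who build on \citet{fiechter1994}. The main theorem of \citet[Theorem~1]{menard2020} brings the bound down to $\widetilde{\mathcal O}\big(H^3SA(\log(1/\delta)+S)/\varepsilon^2\big)$ with the algorithm \RF{}. The lower bounds of \citet{domingues2021} and \citet{ridel2026} show that only logarithmic factors can be gained. The multi-stage algorithms of \citet{li2024} and \citet{ridel2026} also attain the leading term $H^3S^2A/\varepsilon^2$, but their guarantees carry an extra term in $1/\varepsilon$ with a higher power of $H$.

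The analysis of \citet{menard2020} tracks variances, in the manner of \citet{azar2017}. It derives an empirical Bernstein inequality, transfers variances between kernels and between value functions, and then eliminates them with the law of total variance. We show that the variances need not be introduced at all.

\paragraph{Comparing whole trajectories} Two earlier arguments are close to ours. \citet{menard2020} motivate their bonuses by the Kullback--Leibler (KL) divergence between the laws of whole trajectories. That discussion is a heuristic: it sets aside the clipping in the algorithm, and their proof does not use it. More recently, \citet[Lemma~4.2]{levy2026}, following \citet{foster2021}, bounded the total variation between trajectory laws by a sum of $1/n$-type bonuses, for regret minimization in contextual MDPs. They use a subadditivity theorem for the Hellinger distance, split the state-action pairs into two classes, and treat clipping with stopped processes. The principle that trajectory-level comparisons save factors of $H$ comes from these works. What we add is a quantity for which the comparison, clipping included, is a plain backward induction.

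\paragraph{Exponential moments} Our tools are classical. We use the variational inequality of \citet{donsker1983}, which \citet{menard2020} also invoke inside their Bernstein lemma, and the exponential Bellman equation of risk-sensitive control \citep{howard1972,fei2021}. In regret minimization, $1/n$ bonuses have been combined with cumulant generating functions by \citet{odonoghue2021}, and with a tunable additive error by \citet{lee2025}. Our last step is a standard supermartingale argument, as in \citet[Lemma~F.4]{dann2017}.

\paragraph{Contributions} We reprove Theorem~1 of \citet{menard2020} exactly as it is stated there. Table~\ref{tab:comparison} compares the two proofs.
\begin{itemize}
\item We bound the estimation error by one induction in which no variance appears (Lemma~\ref{lem:error}). This is the main simplification.
\item We bound the stopping time by following one scalar per episode up to a deterministic time. No visit count is compared with its expectation, and no implicit inequality has to be solved.
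\end{itemize}
The appendices contain the entire proof and rely on no result from the papers above. The second theorem of \citet{menard2020} concerns a different algorithm, for best-policy identification, and we do not treat it.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{4.2cm}@{}}
\toprule
\bf Task & \bf \citet{menard2020} & \bf This work\\
\midrule
Concentration & Dirichlet mixture martingale (Theorem~3, Lemma~4) & union bound over types\\
Estimation error & Bernstein inequality from KL, two variance comparisons, law of total variance (Lemmas~10, 11, 12, 7), and four auxiliary recursions & one induction\\
Stopping time & transfer to the true kernel, deviations of all counts (Theorem~4), pseudo-counts (Lemmas~8, 9), and inversion of an implicit bound (Lemma~13) & transfer to the true kernel and one Markov inequality\\
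\bottomrule
\end{tabularx}
\caption{Ingredients of the two proofs. The numbers in the middle column refer to the arXiv version.}
\label{tab:comparison}
\end{table}

\section{Setting}
\label{sec:setting}

The MDP has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, and unknown transition kernels $p_h(\cdot|s,a)$ that may vary with the step $h\in[H]$. A reward function $r$ is a family of maps $r_h:\cS\times\cA\to[0,1]$. For a distribution $q$ on a finite set and a function $f$, we write $qf\triangleq\sum_xq(x)f(x)$. Likewise, $p_hf(s,a)\triangleq\sum_{s'}p_h(s'|s,a)f(s')$.

\paragraph{Policy \& value functions} A policy $\pi$ consists of maps $\pi_h:\cS\to\cA$, and $\E^\pi$ is the expectation over its trajectories in the true MDP. The return from step $h$ and the value functions are
\[
R_h\triangleq\sum_{k=h}^Hr_k(s_k,a_k)\in[0,H],\qquad V_h^\pi(s;r)\triangleq\E^\pi[R_h\,|\,s_h=s],\qquad V_h^\star(s;r)\triangleq\max_\pi V_h^\pi(s;r).
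\]
Conditioning on $s_h=s$ means that the trajectory is started from $s$ at step $h$.

\paragraph{Learning problem} Every episode begins in the same state $s_1$. In episode $t$, the agent runs a policy $\pi^t$ determined by the earlier episodes and sees $(s_1^t,a_1^t,\dots,s_H^t,a_H^t,s_{H+1}^t)$, but no reward. The first $t$ episodes generate the $\sigma$-field $\cF_t$.

\paragraph{Empirical MDP} Among the first $t$ episodes, let $n_h^t(s,a)$ count those that visit $(s,a)$ at step $h$. Let $\hp_h^{\,t}(\cdot|s,a)$ be the empirical law of the states that followed these visits, or the uniform law if there were none. Replacing $p$ by $\hp^{\,t}$ in the definition of $V_h^\pi(s;r)$ gives $\hV_h^{t,\pi}(s;r)$.

\section{Reward-free exploration}
\label{sec:rfe}

An RFE algorithm chooses the policies $\pi^t$, stops after a random number $\tau$ of episodes, and returns a kernel $\hp$. Let $\hpi_r$ denote an optimal policy for the kernel $\hp$ and the reward function $r$.

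\begin{definition}[PAC algorithm for RFE]
The algorithm is $(\varepsilon,\delta)$-PAC if, with probability at least $1-\delta$, it stops and $V_1^\star(s_1;r)-V_1^{\hpi_r}(s_1;r)\le\varepsilon$ holds simultaneously for all $r$.
\end{definition}

\subsection{\RF}

We recall the algorithm of \citet{menard2020} without any change. Its threshold and bonus are
\[
\beta(n,\delta)\triangleq\log(3SAH/\delta)+S\log\big(8e(n+1)\big),\qquad b_h^t(s,a)\triangleq\frac{\beta(n_h^t(s,a),\delta)}{n_h^t(s,a)},
\]
with $b_h^t(s,a)=+\infty$ for an unvisited pair. Starting from $W_{H+1}^t\triangleq0$, it computes
\begin{equation}\label{eq:W}
W_h^t(s,a)\triangleq\min\left(H,\ 15H^2b_h^t(s,a)+\Big(1+\frac1H\Big)\sum_{s'}\hp_h^{\,t}(s'|s,a)W_{h+1}^t(s')\right),
\end{equation}
where $W_h^t(s)\triangleq\max_aW_h^t(s,a)$. We abbreviate $w_t\triangleq W_1^t(s_1)$, which is positive.

\paragraph{Estimation error} The number $w_t$ controls the error of the empirical model. Appendix~\ref{app:concentration} defines an event $\cE$, of probability at least $1-\delta/3$, on which the KL divergence between each empirical transition law and the true one is at most twice the bonus. We prove the next lemma in Appendix~\ref{app:proofs}. It is Lemma~1 of \citet{menard2020}, with $2$ in place of $3e$.

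\begin{lemma}\label{lem:error}
On $\cE$, for all $t\ge0$, all policies $\pi$ and all reward functions $r$,
\[
\big|\hV_1^{t,\pi}(s_1;r)-V_1^\pi(s_1;r)\big|\le2\sqrt{w_t}+w_t .
\]
\end{lemma}

\noindent The algorithm consists of three rules, with ties broken in any fixed way.
\begin{framed}
\begin{itemize}[leftmargin=9em]
\item[\bf sampling rule:] $\pi_h^{t+1}(s)\in\argmax_aW_h^t(s,a)$ for all $h$ and $s$
\item[\bf stopping rule:] $\tau=\inf\{t\ge0:\ 3e\sqrt{w_t}+w_t\le\varepsilon/2\}$
\item[\bf prediction rule:] $\hp=\hp^{\,\tau}$
\end{itemize}
\end{framed}

\begin{theorem}[\citealp{menard2020}, Theorem~1]\label{thm:main}
Let $\delta\in(0,1)$ and $\varepsilon\in(0,1]$. Then \RF{} is $(\varepsilon,\delta)$-PAC for reward-free exploration and, with probability at least $1-\delta$,
\[
\tau\le\frac{H^3SA}{\varepsilon^2}\big(\log(3SAH/\delta)+S\big)C_1+1,
\]
where $C_1\triangleq5587e^6\log^2\!\big(e^{18}(\log(3SAH/\delta)+S)H^3SA/\varepsilon\big)$.
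\end{theorem}

\noindent The proof is in Appendix~\ref{app:proofs}.

\paragraph{Why not apply Pinsker's inequality?} Suppose that \eqref{eq:W} had no minimum. The chain rule would then bound the KL divergence between the empirical and true trajectory laws by $w_t/H^2$, and Pinsker's inequality would give Lemma~\ref{lem:error}. With the minimum, this KL bound is false. For instance, if $S\ge2$ and the transitions are deterministic, the divergence at $t=0$ is infinite while $w_0=H$. We therefore evaluate the variational formula for the divergence at a single test function, a small multiple of the return. The resulting quantity still satisfies the chain rule as an inequality. It is also at most $1/H$, which is exactly the level at which $W/H^2$ is clipped.

\subsection{Proof sketch}

For Lemma~\ref{lem:error}, take $|\lambda|\le1/H^2$ and consider
\[
D_h(s)=\lambda\hV_h^{t,\pi}(s;r)-\log\E^\pi\big[e^{\lambda R_h}\,\big|\,s_h=s\big].
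\]
The rewards cancel when we subtract the Bellman equations of the two terms, and we are left with
\[
D_h\le\min\big(1/H,\ \KL(\hp_h^{\,t},p_h)+\hp_h^{\,t}D_{h+1}\big).
\]
Comparing with \eqref{eq:W} gives $H^2D_h\le W_h^t$. Only at the initial state do we pass from the exponential moment to the mean, at a cost of $\lambda^2H^2$. This cost is paid once instead of at each of the $H$ steps, which accounts for the factor $H$ that is usually saved by the law of total variance.

For Theorem~\ref{thm:main}, let $X_t$ be the average of the bonuses met in episode $t$, each capped at $1$. Until the algorithm stops, the conditional mean of $X_t$ is at least of order $\varepsilon^2/H^3$. On the other hand, a harmonic sum shows that $X_1+\dots+X_T$ never exceeds $SA\,\beta(T,\delta)(2+\log T)$. A long run is therefore exponentially unlikely.

\newpage
\appendix

\section{Concentration event}
\label{app:concentration}

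In the analysis we let the sampling rule continue after $\tau$, so that all quantities are defined for all $t$. Let
\[
\cE_t\triangleq\Big\{\forall i\le t,\ \forall(h,s,a):\ \KL\big(\hp_h^{\,i}(\cdot|s,a),p_h(\cdot|s,a)\big)\le2b_h^i(s,a)\Big\}\in\cF_t,\qquad\cE\triangleq\bigcap_{t\ge0}\cE_t .
\]
Because of the factor $2$, the method of types \citep[Chapter~11]{cover2006} is enough to control $\cE$.

\begin{lemma}\label{lem:event}
We have $\P(\cE)\ge1-\delta/3$.
\end{lemma}
\begin{proof}
Fix $(h,s,a)$ and put $p=p_h(\cdot|s,a)$. We may draw an i.i.d.\ sequence from $p$ in advance and use its $n$-th term as the next state at the $n$-th visit. Let $q_n$ be the empirical law of the first $n\ge1$ terms. It takes at most $(n+1)^{S-1}$ values. Any $x\in\cS^n$ with empirical law $q$ satisfies $p^{\otimes n}(x)=e^{-n\KL(q,p)}q^{\otimes n}(x)$, so $\P(q_n=q)\le e^{-n\KL(q,p)}$. Hence
\[
\P\big(n\KL(q_n,p)>2\beta(n,\delta)\big)\le(n+1)^{S-1}e^{-2\beta(n,\delta)}\le\frac{\delta}{3SAH(n+1)^2}.
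\]
Sum over $n\ge1$ and over $(h,s,a)$. Unvisited pairs impose no constraint, as their bonus is infinite.
\end{proof}

\section{Proofs of reward-free exploration results}
\label{app:proofs}

We use two elementary inequalities, checked in Appendix~\ref{app:technical}. For distributions $p,q$ on a finite set and a real function $f$,
\begin{align}
qf&\le\log(pe^f)+\KL(q,p),\label{eq:DV}\\
\log(pe^f)&\le pf+p(f^2)\qquad\text{if }|f|\le1.\label{eq:quad}
\end{align}

\begin{proof}[\bf Proof of Lemma~\ref{lem:error}]
Fix $t$, $\pi$ and $r$, and drop them from the notation. For $|\lambda|\le1/H^2$, define
\[
U_h(s)\triangleq\log\E^\pi\big[e^{\lambda R_h}\,\big|\,s_h=s\big],\qquad D_h(s)\triangleq\lambda\hV_h(s)-U_h(s),
\]
with $U_{H+1}=D_{H+1}=0$.

\medskip\noindent\textbf{Step 1: Induction.} We claim that $H^2D_h(s)\le W_h(s)$ for all $h$ and $s$. This is clear at step $H+1$. Assume it at step $h+1$, and let $a=\pi_h(s)$. The Markov property gives
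\[
\lambda\hV_h(s)=\lambda r_h(s,a)+\lambda\,\hp_h\hV_{h+1}(s,a),\qquad U_h(s)=\lambda r_h(s,a)+\log\big(p_he^{U_{h+1}}(s,a)\big).
\]
By \eqref{eq:DV}, on $\cE$ the logarithm is at least $\hp_hU_{h+1}(s,a)-2b_h(s,a)$. Subtracting,
\[
D_h(s)\le2b_h(s,a)+\hp_hD_{h+1}(s,a).
\]
Moreover, $\lambda\hV_h(s)$ and $U_h(s)$ both lie between $0$ and $\lambda H$, so $D_h(s)\le|\lambda|H\le1/H$. These two bounds, the induction hypothesis and $W_{h+1}\ge0$ yield
\[
H^2D_h(s)\le\min\big(H,\ 2H^2b_h(s,a)+\hp_hW_{h+1}(s,a)\big)\le W_h(s,a)\le W_h(s).
\]

\noindent\textbf{Step 2: Choice of $\lambda$.} Since $|\lambda R_1|\le1$, inequality \eqref{eq:quad} gives $U_1(s_1)\le\lambda V_1(s_1)+\lambda^2H^2$. By Step~1,
\[
\lambda\big(\hV_1(s_1)-V_1(s_1)\big)\le D_1(s_1)+\lambda^2H^2\le w/H^2+\lambda^2H^2 .
\]
Taking $\lambda=\pm\eta/H^2$ with $\eta=\min(1,\sqrt w)$, we obtain $|\hV_1(s_1)-V_1(s_1)|\le w/\eta+\eta\le2\sqrt w+w$.
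\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
On $\cE\cap\{\tau<\infty\}$, Lemma~\ref{lem:error} and the stopping rule show that the returned model estimates every value at $s_1$ to within $\varepsilon/2$. So for every $r$, if $\pi^\star$ is optimal for $r$ in the true MDP,
\[
V_1^\star(s_1;r)\le\hV_1^{\tau,\pi^\star}(s_1;r)+\varepsilon/2\le\hV_1^{\tau,\hpi_r}(s_1;r)+\varepsilon/2\le V_1^{\hpi_r}(s_1;r)+\varepsilon .
\]
Now set
\[
B\triangleq\log(3SAH/\delta)+S,\qquad K\triangleq H^3SAB,\qquad L\triangleq\log(e^{18}K/\varepsilon),\qquad T\triangleq\big\lceil5587e^6KL^2/\varepsilon^2\big\rceil .
\]
Note that $T=\lceil KC_1/\varepsilon^2\rceil$. By Lemma~\ref{lem:event}, both claims of the theorem follow once we show that
\begin{equation}\label{eq:goal}
\P(\cE\cap\{\tau\ge T\})\le\delta/3 .
\end{equation}
To this end, we follow the average capped bonus met in episode $t$,
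\[
X_t\triangleq\frac1H\sum_{h=1}^H\min\big(1,b_h^{t-1}(s_h^t,a_h^t)\big)\in[0,1].
\]

\noindent\textbf{Step 1: Lower bound on the mean of $X_{t+1}$.} Like \citet{menard2020}, we first move the recursion \eqref{eq:W} to the true kernel. Put $\gamma=1+1/H\le2$. Apply \eqref{eq:DV} and \eqref{eq:quad} to the function $f=W_{h+1}^t/H^2$ on $\cS$. It takes values in $[0,1/H]$, so $f^2\le f/H$. On $\cE_t$, this gives
\[
\hp_h^{\,t}W_{h+1}^t(s,a)\le\gamma\,p_hW_{h+1}^t(s,a)+2H^2b_h^t(s,a).
\]
It follows that
\[
W_h^t(s,a)\le19H^2\min\big(1,b_h^t(s,a)\big)+\gamma^2p_hW_{h+1}^t(s,a).
\]
Indeed, if $b_h^t(s,a)\le1$ we substitute in \eqref{eq:W}, and otherwise we use $W_h^t\le H$. The sampling rule ensures $W_h^t(s)=W_h^t(s,\pi_h^{t+1}(s))$, so we can iterate this inequality along episode $t+1$. Since $19\gamma^{2H}\le19e^2\le150$, we get
\[
w_t\le150H^3\,\E[X_{t+1}\,|\,\cF_t]\qquad\text{on }\cE_t .
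\]
If $t<\tau$, then $w_t>(\varepsilon/20)^2$, because $3e/20+1/400<1/2$. Hence
\begin{equation}\label{eq:drift}
\E[X_{t+1}\,|\,\cF_t]\ge\mu\triangleq\frac{\varepsilon^2}{60000H^3}\qquad\text{on }\cC_t\triangleq\cE_t\cap\{\tau>t\}.
\end{equation}

\noindent\textbf{Step 2: Upper bound on the sum of the $X_t$.} As $K\ge1$ and $L\ge18$,
\[
8e(T+1)\le16\cdot5587e^7KL^2/\varepsilon^2\le L^2(e^{18}K/\varepsilon)^2\le e^{3L}.
\]
Thus $\beta(T,\delta)\le3BL$ and $2+\log T\le3L$. Successive visits to a triple $(h,s,a)$ find its count equal to $0,1,2,\dots$, and there are $HSA$ triples. On every outcome, therefore,
\begin{equation}\label{eq:budget}
\sum_{t=1}^TX_t\le SA\Big(1+\sum_{n=1}^T\frac{\beta(T,\delta)}{n}\Big)\le SA\,\beta(T,\delta)(2+\log T)\le m\triangleq9SABL^2 .
\end{equation}

\noindent\textbf{Step 3: Markov's inequality.} By \eqref{eq:quad}, the bound $X_{t+1}^2\le X_{t+1}$, and \eqref{eq:drift},
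\[
\log\E\big[e^{-X_{t+1}/2}\,\big|\,\cF_t\big]\le-\tfrac14\E[X_{t+1}\,|\,\cF_t]\le-\mu/4\qquad\text{on }\cC_t .
\]
Since $\cC_t\in\cF_t$, successive conditioning shows that $M\triangleq\prod_{t=0}^{T-1}\mathbf 1_{\cC_t}e^{-X_{t+1}/2}$ has mean at most $e^{-T\mu/4}$. Also $T\mu/4\ge m$, because $5587e^6>9\cdot240000$. On $\cE\cap\{\tau\ge T\}$ all the indicators equal $1$, and \eqref{eq:budget} gives $M\ge e^{-m/2}$. Consequently,
\[
\P(\cE\cap\{\tau\ge T\})\le e^{m/2}\,\E[M]\le e^{-m/2}\le e^{-B}\le\delta/3,
\]
which is \eqref{eq:goal}.
\end{proof}

\section{Technical inequalities}
\label{app:technical}

\begin{proof}[\bf Proof of \eqref{eq:DV} and \eqref{eq:quad}]
Inequality \eqref{eq:DV} is trivial if $\KL(q,p)=\infty$. Otherwise, by Jensen's inequality,
\[
qf-\KL(q,p)=\sum_{x:\,q(x)>0}q(x)\log\frac{p(x)e^{f(x)}}{q(x)}\le\log(pe^f).
\]
For \eqref{eq:quad}, the exponential series gives $e^u\le1+u+(e-2)u^2\le1+u+u^2$ when $|u|\le1$. Hence $\log(pe^f)\le pe^f-1\le pf+p(f^2)$.
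\end{proof}

\end{document}
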